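# Minimax Network Inference by a Learned Node-Specific Margin Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a network whose edges are each observed with probability $\rho$. We introduce a prior that learns a separate complexity for every node, and bound the number of mistakes by a sum of node-wise terms. For networks with margin $\theta$ the bound is $O\big(\frac{1}{\rho\theta^2}\sum_i\log(1+\rho\theta^2d_i)\big)$. This is minimax optimal for every degree sequence $(d_i)$, including the logarithm, when $\rho\le1/2$ and $\theta\le1/4$. The same estimator is minimax optimal, at every sampling rate, in the thresholded nuclear norm model of Tang, Tu, Wang and Xu with a gap at the threshold. This improves their recovery bound and shows that it cannot hold without a gap. We also give a convex program with learned degree weights that attains the nuclear norm rate for every fixed threshold.

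## 1 Introduction

Interaction databases and social networks record some of the links that exist, but rarely certify that a link is absent. Inferring the whole network from such a record is a matrix completion problem with only positive and unlabeled (PU) entries.

Tang et al. (2016) assume that the edges are the entries above a threshold $q$ of a symmetric matrix $X^*\in[0,1]^{p\times p}$ with $\|X^*\|_*\le t$. Their main theorem states that, with probability $1-\delta$, a constrained least squares estimator makes at most

$$
\frac{4\gamma(2-\rho)}{\rho}\Big(2\min(A,B)+\sqrt{\tfrac s2\log\tfrac2\delta}\Big),\qquad A=Ct\big(2\sqrt{d_{\max}}+s^{1/4}\big),\tag{1}
$$

mistakes. Here $s$ is the sum of the degrees, $\gamma\ge q^{-2}$, and $B$ comes from their degree prior. By its definition $B\ge\sum_{i\ne j}X^*_{ij}\ge qs$, so that branch exceeds the number of edges. The other branch charges every node for the largest degree and for the size of the whole network.

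In this paper we replace (1) by a bound in which each node pays only for its own edges. In the nuclear norm model, it removes $s^{1/4}$, replaces $1/\rho$ by $\sqrt{(1-\rho)/\rho}$, and replaces $t\sqrt{d_{\max}}$ by a degree-weighted norm. Under a margin condition, the dependence on each degree becomes logarithmic. We prove matching lower bounds in both settings.

Section 2 presents the prior, its error bound and the lower bounds. Section 3 gives the convex program, Section 4 discusses earlier work, and Section 5 concludes. The proofs are in Sections 6–8.

**Notations.** A graph is a set of unordered pairs $ij$ of distinct nodes in $\{1,\dots,p\}$. The true graph $E$ has degrees $d_i$, and we put $D=\operatorname{diag}(d_i)$ and $s=2|E|$. The observed set $\Omega$ contains each edge of $E$ independently with known probability $\rho\in(0,1)$. We write $E_{ij},\Omega_{ij}$ for the indicators, and set
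$$\tau=\rho(1-\rho),\qquad\sigma=\sqrt{(1-\rho)/\rho}.$$
The recovery error of a graph $F$ is $R(F)=|F\triangle E|$. The Euclidean norm is $|u|$ and the nuclear norm is $\|X\|_*$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 2 Network Inference by Node-Specific Margin Prior

### 2.1 The Prior and the Estimator

An *embedding* $w$ consists of a threshold $q>0$ and nonzero vectors $u_i,v_i$, of any finite dimension, such that $X_{ij}=\langle u_i,v_j\rangle$ is symmetric. Its graph and its margins are

$$
G(w)=\{ij:X_{ij}>q\},\qquad
\theta_{ij}=\frac{(X_{ij}-q)_+}{\min(|u_i||v_j|,\,|u_j||v_i|)}\in[0,1].
$$

Every graph has an embedding, since we can factor its adjacency matrix and take $q=1/2$. Non-edges may lie arbitrarily close to the threshold. Our prior is

$$
P(w)=\sum_{i=1}^p\min_{k\ge0}\Big\{k+(1-\rho)\sum_{j:\,ij\in\Omega}e^{-k\theta_{ij}^2}\Big\}.
$$

The minimizing $k$ plays the role of the number of bits spent on node $i$. For a graph $F$, let $P(F)=\inf\{P(w):G(w)=F\}$. The estimator is

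$$
\hat F\in\arg\min_F\Big\{|F\setminus\Omega|+\frac{280}{\rho}P(F)\Big\},\qquad \hat E=\hat F\cup\Omega.\tag{2}
$$

Its only inputs are $\Omega$ and $\rho$.

### 2.2 Recovery Error Bound

The error is controlled by the population version of the prior,

$$
\Psi(w)=\frac1\rho\sum_{i=1}^p\min_{k\ge0}\Big\{k+\tau\sum_{j:\,ij\in E}e^{-k\theta_{ij}^2}\Big\}.
$$

**Theorem 1.** *For every graph $E$ and every embedding $w$,*
$$\mathbb E R(\hat E)\le|G(w)\setminus E|+424\,\Psi(w).$$
*Moreover, with probability at least $1-\delta$,*
$$R(\hat E)\le|G(w)\setminus E|+704\,\Psi(w)+\frac{632}{\rho}\log\frac2\delta.$$

The theorem makes no assumption on $E$, and its first term vanishes when $w$ represents $E$. The next result makes $\Psi$ explicit.

**Corollary 2.**

*(a) Always $\Psi(w)\le(1-\rho)s$.*

*(b) If, for each $i$, every edge of $E$ at node $i$ has margin at least $\theta_i>0$, then*
$$\Psi(w)\le\frac2\rho\sum_i\frac{\log(1+\tau\theta_i^2d_i)}{\theta_i^2}.$$

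*(c) Let $E=\{ij:X^*_{ij}>q\}$ with $X^*$ symmetric and $q>0$. For $\mu>0$, let $E_\mu$ be the set of edges with $X^*_{ij}<q+\mu$. Some embedding with $G(w)=E$ satisfies*
$$\Psi(w)\le2(1-\rho)|E_\mu|+\frac{2\sigma}{\mu}\|D^{1/2}X^*\|_*.$$

Part (c) applies to every matrix in the model of Tang et al. We say that $X^*$ has *gap* $\mu$ if $E_\mu$ is empty. In that case, with probability at least $1-\delta$,

$$
R(\hat E)\lesssim\frac1\mu\sqrt{\frac{1-\rho}{\rho}}\,\|D^{1/2}X^*\|_*+\frac{\log(2/\delta)}\rho,
\qquad \|D^{1/2}X^*\|_*\le t\sqrt{d_{\max}}.\tag{3}
$$

The degree weights alone can save a polynomial factor. Let $X^*$ be the adjacency matrix of the disjoint union of one $K_{a,a}$ and $n$ bicliques of bounded size, with $a\asymp n^{2/3}$. Then $\|D^{1/2}X^*\|_*\asymp n$, whereas $\|X^*\|_*\sqrt{d_{\max}}\asymp n^{4/3}$.

### 2.3 Matching Lower Bounds

For a class $\mathcal C$ of graphs, let $\mathfrak R(\mathcal C)$ be the infimum of $\sup_{E\in\mathcal C}\mathbb ER$ over all estimators.

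**Theorem 3.**

*(a) Let $(\bar d_i)$ be the degree sequence of any simple graph, and let $\rho\le1/2$ and $0<\theta\le1/4$. Let $\mathcal C$ consist of the graphs $E=G(w)$ with $d_i\le\bar d_i$ for all $i$ and margin at least $\theta$ on all edges. Then*
$$\mathfrak R(\mathcal C)\asymp\frac1{\rho\theta^2}\sum_i\log(1+\rho\theta^2\bar d_i).$$

*(b) Let $q,\mu>0$ with $h=q+\mu\le1$, let $t\ge128h$, and let $d,S$ be integers with $1\le d<p$ and $128\le S\le pd$. Let $\mathcal C$ consist of the graphs with $d_{\max}\le d$ and $s\le S$ that arise by thresholding at $q$ a symmetric $X^*\in[0,1]^{p\times p}$ with gap $\mu$ and $\|X^*\|_*\le t$. Then, for every $\rho\in(0,1)$,*
$$\mathfrak R(\mathcal C)\asymp\min\Big\{(1-\rho)\min\Big(S,\frac{td}h,\frac{t^2}{h^2}\Big),\ \frac t\mu\sqrt{\frac{d(1-\rho)}\rho}\Big\}.$$

*The estimator (2) attains both rates.*

Part (b) shows that a gap term cannot be avoided. Take $q=\rho=1/2$, $d=t$, $p=2t$, $S=t^2$ and $\mu=t^{-1/2}$. Every estimator then makes $\gtrsim t^2$ mistakes in expectation on some instance. Integrating (1) over $\delta$, with the degree prior constraint loose enough to be inactive, would give $O(t^{3/2})$. Hence (1) is false as stated, for any estimator.

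The proof of (1) identifies the entrywise minimum of a surrogate risk with its minimum over the constraint set. These agree when $X^*$ is the adjacency matrix. In that case (3) applies with $\mu=1-q$.

## 3 Convex Model and Optimization

We do not know how to compute (2) efficiently. However, a convex program attains the leading term of (3) in expectation, up to a factor $1/h$.

Fix $q,\mu>0$ with $h=q+\mu\le1$, and put $\bar q=q+\mu/2$. Let $\hat d_i$ be the observed degree of node $i$ divided by $\rho$, and let $\hat D=\operatorname{diag}(\hat d_i)$. Let $\mathcal S$ be the set of symmetric matrices in $[0,1]^{p\times p}$. With the loss
$$\ell(x,y)=\tfrac12(x-q)_++\tfrac12(x-h)_+-y(x-\bar q),$$
we solve

$$
\hat X\in\arg\min_{X\in\mathcal S}\ \sum_{i<j}\ell(X_{ij},\Omega_{ij}/\rho)+126\,\sigma\|\hat D^{1/2}X\|_*\tag{4}
$$

and output $\tilde E=\{ij:\hat X_{ij}>\bar q\}$.

**Theorem 4.** *Let $L(X)=\sum_{i<j}\ell(X_{ij},E_{ij})$. For every graph $E$ and every $X\in\mathcal S$,*
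$$\mathbb ER(\tilde E)\le\frac4\mu\Big(L(X)+126\,\sigma\|D^{1/2}X\|_*+85\,\sigma\sum_i\sqrt{d_i}\Big).$$
*If $E$ arises by thresholding $X^*\in\mathcal S$ at $q$ with gap $\mu$, then*
$$\mathbb ER(\tilde E)\le\frac{844\,\sigma}{\mu h}\|D^{1/2}X^*\|_*.$$

Problem (4) is a semidefinite program of polynomial size, and it needs neither $t$ nor the true degrees. Solving it to additive accuracy $\varepsilon$ adds $4\varepsilon/\mu$ to the bound. The first term of the rate in Theorem 3(b) is attained by returning $\Omega$. So for each fixed $q$, that minimax rate is attainable in polynomial time.

## 4 Related Work

Hsieh et al. (2015) introduced PU matrix completion, and Hayashi et al. (2018) extended their approach to include negative observations. For a binary matrix of nuclear norm $t$, the bound of Hsieh et al. has leading term $t\sqrt p/\rho$. Their statement for thresholded matrices, which Tang et al. build on, also has no gap condition.

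Sharper random matrix estimates improve these arguments only in part. The bounds of Bandeira and van Handel (2016) lead to $t(\sigma\sqrt{d_{\max}}+\sqrt{\log p}/\rho)$ in the binary case. The regularization of Le et al. (2017) removes the logarithm, but its scale is set by the largest edge probability, which here gives $t\sqrt{p/\rho}$. Our bounds have no explicit dependence on $p$. The optimal exact completion results of Hariri (2026) and Yan et al. (2026) concern incoherent low-rank matrices sampled independently of their values, and do not cover this model.

Fast rates are known in neighboring settings. Herbster et al. (2016) obtain $O(p\log p/\theta^2)$ online mistakes when both labels are revealed and the margin is two-sided. Coudray et al. (2022) study PU classification with VC dimension $V$ from $n$ independent examples. In the noiseless case, they place $n$ times the minimax risk between the orders $V/\rho$ and $(V/\rho)(1+\log(n/V))$. These results suggest a cost of about $1/(\rho\theta^2)$ per node, up to logarithms of $p$. Theorem 3(a) determines the cost up to constants for every degree sequence, and Theorem 1 adapts to a different margin on every edge.

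Several of our tools are borrowed. Minimizing the number of predicted positives goes back at least to Liu et al. (2002). Proving margin bounds by random discretization is due to Schapire et al. (1998), and our discretization uses the random hyperplanes of Goemans and Williamson (1995) and Charikar (2002). The loss in (4) is a rescaled double hinge loss of du Plessis et al. (2015). Empirically weighted nuclear norms were analyzed by Foygel et al. (2011). Grothendieck's inequality was applied to matrix completion by Srebro and Shraibman (2005), and to sparse networks by Guédon and Vershynin (2016).

## 5 Conclusion

We have bounded the recovery error of network inference node by node, and determined the minimax error for margin classes and nuclear norm classes. The constants have not been optimized, and the lower bound for margin classes is proved only for $\rho\le1/2$ and $\theta\le1/4$. We leave open whether the rate in Corollary 2(b) can be attained in polynomial time.

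## 6 Proof of Theorem 1 and Corollary 2

**Setting.** We encode each node by sign strings whose length depends on the node, and decode a pair from the common prefix.

A *labeling* $z$ gives node $i$ two strings $\alpha_i,\beta_i\in\{\pm1\}^{n_i}$, where $n_i\ge0$. Put $|z|=\sum_in_i$. For $x,y\in\mathbb R^p$, call the ordered pair $(i,j)$ *low* if $n=\min(n_i,n_j)$ is zero or

$$
\frac1n\sum_{l\le n}\alpha_{il}\beta_{jl}\le\frac2\pi\arcsin\min(1,e^{-x_i-y_j})+\frac2{\sqrt n}.\tag{5}
$$

Let $A(z,x,y)$ be the set of pairs $ij$ for which both $(i,j)$ and $(j,i)$ are low. Let $U=E\setminus\Omega$.

**Lemma 1.** *For every embedding $w$ and $k\in[0,\infty)^p$, there are $x,y$ and a random labeling $z$ with $|z|\le10\sum_ik_i$ such that $A=A(z,x,y)$ satisfies:*

*(i) $\mathbb P(ij\in A)\ge1/2$ for all $ij\notin G(w)$;*

*(ii) $\mathbb P(ij\in A)\le9\big(e^{-k_i\theta_{ij}^2}+e^{-k_j\theta_{ij}^2}\big)$ for all $ij$.*

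*Proof.* Set $n_i=\lfloor10k_i\rfloor$, $x_i=\log(|u_i|/q)$ and $y_i=\log|v_i|$. Take independent standard Gaussian vectors $g_l$, and let $\alpha_{il}=\operatorname{sgn}\langle g_l,u_i\rangle$ and $\beta_{il}=\operatorname{sgn}\langle g_l,v_i\rangle$. The left side of (5) is an average of $n$ independent signs with mean $\frac2\pi\arcsin\frac{X_{ij}}{|u_i||v_j|}$. Also $e^{-x_i-y_j}=q/(|u_i||v_j|)$.

If $X_{ij}\le q$, Chebyshev's inequality shows that each order fails to be low with probability at most $1/4$. This gives (i).

For (ii), we may assume $\theta_{ij}>0$ and order the pair so that $|u_i||v_j|\le|u_j||v_i|$. Since $\arcsin'\ge1$, the mean exceeds the first term on the right of (5) by at least $2\theta_{ij}/\pi$. Put $a=2\theta_{ij}\sqrt n/\pi$. Hoeffding's inequality and $(a-2)_+^2\ge a^2/2-4$ give
$$\mathbb P(ij\in A)\le e^{-(a-2)_+^2/2}\le e^{2-n\theta_{ij}^2/\pi^2}.$$
This also holds when $n=0$. Now use $n\ge10\min(k_i,k_j)-1$, $\theta_{ij}\le1$ and $e^{2+1/\pi^2}<9$. ∎

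The real parameters $x,y$ need no discretization, because they create few patterns. For a graph $T$, let $T_i^+$ and $T_i^-$ count the neighbors of $i$ with larger and smaller index. Put $N(T)=\prod_i(1+T_i^+)(1+T_i^-)$.

**Lemma 2.** *For fixed $z$ and $T$, the set $A(z,x,y)\cap T$ takes at most $N(T)^2$ values as $x,y$ vary.*

*Proof.* Consider the ordered pairs $(i,j)$ with $ij\in T$ and $i<j$. Such a pair is low exactly when $x_i+y_j\le c_{ij}$, where $c_{ij}\in[-\infty,\infty]$ depends only on $z$. View it as an edge between the variables $x_i$ and $y_j$ in a bipartite graph.

A finite set system has at most as many members as it has shattered sets (Pajor, 1985). Here a shattered set has all $c_{ij}$ finite, and we claim it contains no cycle. On a cycle, the sum of $x_i+y_j$ over the odd edges equals the sum over the even edges. Making exactly the odd edges low therefore forces $\sum_{\rm odd}c_{ij}>\sum_{\rm even}c_{ij}$. Making exactly the even edges low forces the reverse inequality.

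So shattered sets are forests. After rooting its trees, a forest is determined by giving each variable its parent edge or no edge. There are therefore at most $N(T)$ forests, and at most $N(T)$ patterns of low pairs. The same count holds for the pairs with $i>j$, and the two patterns determine $A\cap T$. ∎

We next compare observed and unobserved edges uniformly over all decoded sets.

**Lemma 3.** *Let $\Lambda=\sum_i\log(1+2\tau d_i)$ and*
$$Z=\sup_{z,x,y}\big\{\rho|U\cap A|-2(1-\rho)|\Omega\cap A|-7|z|\big\},\qquad A=A(z,x,y).$$
*Then $\mathbb Ee^{Z/18}\le e^\Lambda$.*

*Proof.* Keep each edge of $U$ with probability $\rho$ to form $U'$, and each edge of $\Omega$ with probability $1-\rho$ to form $\Omega'$, all independently. Put
$$Z'=\sup_{z,x,y}\{|U'\cap A|-2|\Omega'\cap A|-7|z|\}.$$
Then $Z\le\mathbb E[Z'\mid\Omega]$, so by Jensen's inequality it suffices to bound $\mathbb Ee^{Z'/18}$.

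Each edge of $E$ lies in $U'$ with probability $\tau$, and in $\Omega'$ with probability $\tau$. Given $T=U'\cup\Omega'$, its edges are thus assigned to the two sets by independent fair coins. Since $(e^{1/3}+e^{-2/3})/2<1$, every fixed $A$ satisfies
$$\mathbb E\big[e^{(|U'\cap A|-2|\Omega'\cap A|)/3}\,\big|\,T\big]\le1.$$

In the supremum defining $Z'$, we may give empty strings to the nodes isolated in $T$. Let $m$ be the number of other nodes, so that $2^m\le N(T)$. Summing over labelings and using Lemma 2,
$$\mathbb E[e^{Z'/3}\mid T]\le N(T)^2\Big(\sum_{n\ge0}4^ne^{-7n/3}\Big)^m\le N(T)^22^m\le N(T)^3.$$
Hence $\mathbb Ee^{Z'/18}\le\mathbb EN(T)^{1/2}$.

The variables $T_i^+$ are independent, with means at most $2\tau d_i$, and the same holds for the $T_i^-$. Cauchy–Schwarz gives $\mathbb EN(T)^{1/2}\le\prod_i(1+2\tau d_i)$. ∎

**Proof of Theorem 1.** Fix $\Omega$, an embedding $w'$ with margins $\theta'_{ij}$, and a vector $k$. Insert the labeling of Lemma 1 into the definition of $Z$, and average over it. This gives
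$$\frac\rho2|U\setminus G(w')|\le18(1-\rho)\sum_i\sum_{j:\,ij\in\Omega}e^{-k_i(\theta'_{ij})^2}+70\sum_ik_i+Z.$$
Optimizing over $k$ and $w'$, we obtain, simultaneously for all graphs $F$,
$$\rho|U\setminus F|\le140P(F)+2Z.$$

Since $|F\setminus\Omega|=|F\setminus E|+|U|-|U\setminus F|$, it follows that
$$
R(F\cup\Omega)=|F\setminus\Omega|-|U|+2|U\setminus F|
\le|F\setminus\Omega|+\frac{280}\rho P(F)-|U|+\frac{4Z}\rho.
$$
The graph $\hat F$ minimizes the right side. Comparing it with $G(w)$ yields

$$
R(\hat E)\le|G(w)\setminus E|+\frac{280P(w)+4Z}{\rho}.\tag{6}
$$

To bound $P(w)$, let $k_i$ attain the minima in $\Psi(w)$, and put
$$Y=(1-\rho)\sum_{ij\in\Omega}\big(e^{-k_i\theta_{ij}^2}+e^{-k_j\theta_{ij}^2}\big).$$
Then $P(w)\le\sum_ik_i+Y$, and this upper bound has mean $\rho\Psi(w)$. As $Y$ is a sum of independent variables in $[0,2]$, we have $\mathbb Ee^{Y/2}\le e^{\mathbb EY}$. So $P(w)\le2\rho\Psi(w)+2\log(2/\delta)$ with probability at least $1-\delta/2$.

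To bound $Z$, note that $\log(1+2\tau d_i)\le k_i+2\tau d_ie^{-k_i}$. Since $\theta_{ij}\le1$, this gives $\Lambda\le2\rho\Psi(w)$. By Lemma 3, $\mathbb EZ\le36\rho\Psi(w)$, and $Z\le36\rho\Psi(w)+18\log(2/\delta)$ with probability at least $1-\delta/2$. Substituting in (6) proves both claims. ∎

The corollary needs a weighted factorization, which we use again in Section 8.

**Lemma 4.** *Let $X$ be symmetric and $\nu>\|D^{1/2}X\|_*$. There are nonzero vectors with $X_{ij}=\langle u_i,v_j\rangle$, $\sum_id_i|u_i|^2\le\nu$ and $\sum_i|v_i|^2\le\nu$. They satisfy*
$$\sum_i|v_i|\Big(\sum_{j:\,ij\in E}|u_j|^2\Big)^{1/2}\le\nu.\tag{7}$$

*Proof.* By the singular value decomposition, $(D+\varepsilon I)^{1/2}X=M_1M_2^\top$, where the squared Frobenius norms of $M_1$ and $M_2$ both equal $\|(D+\varepsilon I)^{1/2}X\|_*$. Let $u_i$ be row $i$ of $(D+\varepsilon I)^{-1/2}M_1$ with $(\varepsilon,0)$ appended. Let $v_i$ be row $i$ of $M_2$ with $(0,\varepsilon)$ appended. The two sums are at most $\nu$ for small $\varepsilon>0$, and (7) follows by Cauchy–Schwarz. ∎

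**Proof of Corollary 2.** For (a), take $k=0$.

For (b), put $y=\tau\theta_i^2d_i$ and take $k=\theta_i^{-2}\log(1+y)$. The $i$-th minimum is at most $\theta_i^{-2}\big(\log(1+y)+\frac y{1+y}\big)\le2\theta_i^{-2}\log(1+y)$.

For (c), we may assume $E\ne\emptyset$. Apply Lemma 4 to $X^*$ with $\nu=\sqrt e\,\|D^{1/2}X^*\|_*$. Let $a_i$ be the sum of $\theta_{ij}^{-2}$ over the edges at $i$ outside $E_\mu$. Then
$$a_i\le\mu^{-2}|v_i|^2\sum_{j:\,ij\in E}|u_j|^2.$$
The edges in $E_\mu$ contribute at most $2(1-\rho)|E_\mu|$ to $\Psi$, for any choice of the $k$'s. Since $e^{-x}\le1/(ex)$, the remaining contribution is at most
$$\frac1\rho\sum_i\inf_{k>0}\Big(k+\frac{\tau a_i}{ek}\Big)=\frac{2\sigma}{\sqrt e}\sum_i\sqrt{a_i}\le\frac{2\sigma\nu}{\sqrt e\,\mu},$$
where the last step is (7). ∎

## 7 Proof of Theorem 3

**Upper bounds.** These follow from Theorem 1 and Corollary 2. In part (b) we also use two bounds on $s$. First, $hs\le\sum_{i,j}X^*_{ij}E_{ij}\le td$, because the adjacency matrix has operator norm at most $d$. Second, $h^2s\le\|X^*\|_F^2\le t^2$.

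**Setting for the lower bounds.** We delete random pieces of a fixed host graph. A *cell* is a set of $g$ host edges, and a *batch* is a family of $n\ge2$ disjoint cells.

**Lemma 5.** *Given disjoint batches, delete one uniformly chosen cell from each, independently. On a batch with parameters $n,g$, every estimator makes in expectation at least*
$$g\big(1-e^{-(n-1)(1-\rho)^g}\big)$$
*mistakes.*

*Proof.* Given $\Omega$, the deleted cell is uniform among the $r$ cells of the batch that have no observed edge. If $r\ge2$, any prediction errs with probability at least $1/r$ on each of their $rg$ pairs. Finally, $\mathbb P(r\ge2)=1-(1-(1-\rho)^g)^{n-1}$. ∎

We will use that $\rho\le1/2$ implies $(1-\rho)^{1/\rho}\ge1/4$ and $1-\rho\ge e^{-2\rho}$.

**Lower bound in (a).** Let $f(x)=\log(1+\rho\theta^2x)/(\rho\theta^2)$. Then $f$ is increasing, $f(x)/x$ is decreasing, and $f(x)\le x$.

*Step 1: the host.* Sort the $\bar d_i$ in decreasing order, assume they are not all zero, and set $\bar d_i=0$ for $i>p$. Starting from $i_0=0$, let $a_r$ be the largest integer $a\ge1$ with $\bar d_{i_{r-1}+2a}\ge a$, and put $i_r=i_{r-1}+2a_r$. Stop when no such integer exists. Place $K_{a_r,a_r}$ on the nodes $i_{r-1}+1,\dots,i_r$. This host respects the degree bounds.

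With $\Sigma=\sum_ra_rf(a_r)$, we claim that
$$\sum_if(\bar d_i)\le10\Sigma.\tag{8}$$
The $a_r$ are nonincreasing. Maximality gives $\bar d_{i_r+2}\le a_r$, and $\bar d_{i_r+2}=0$ for the last $r$. Summing over the intervals $[i_r+2,i_{r+1}+1]$ shows that $\sum_{j\ge2a_1+2}f(\bar d_j)\le2\Sigma$.

Now fix a graph with degrees $\bar d_i$, and write $j\sim i$ for adjacency in it. Let $i\le2a_1+1$. If $\bar d_i>a_1$, then
$$f(\bar d_i)=\sum_{j\sim i}\frac{f(\bar d_i)}{\bar d_i}\le2f(a_1)+\sum_{j\sim i,\ j\ge2a_1+2}\frac{f(\bar d_j)}{\bar d_j}.$$
The same upper bound is trivial if $\bar d_i\le a_1$. These nodes therefore contribute at most $6a_1f(a_1)+2\Sigma\le8\Sigma$, which proves (8).

*Step 2: the margin.* Let $K=\lfloor1/(16\theta^2)\rfloor\ge1$. In each biclique, call the two sides rows and columns, and partition the columns into groups. Suppose row $i$ loses its edges to a set $S_i$ of at most $K$ groups.

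Put $\xi_i=(1,-\mathbf 1_{S_i})$. For a column $j$ in group $\Gamma$, put $\eta_j=(1,\mathbf 1_{\{\Gamma\}})$. Then $\langle\xi_i,\eta_j\rangle=E_{ij}$ and $|\xi_i||\eta_j|\le2\sqrt K\le1/(2\theta)$. Set
$$u_i=(\xi_i,0),\quad v_i=(0,\xi_i),\qquad u_j=(0,\eta_j),\quad v_j=(\eta_j,0).$$
Use orthogonal spaces for different bicliques, and fresh orthonormal vectors for unused nodes. With $q=1/2$, this embedding represents $E$ with margin at least $\theta$. So $E\in\mathcal C$.

*Step 3: the error.* By (8), it suffices to force $\gtrsim f(a)$ mistakes per row of $K_{a,a}$, independently in each biclique. A cell consists of the edges from one row to one group of $g$ columns. Leftover columns form a further group that is never deleted. Put $y=\rho a/K$, so that $f(a)\le(32K/\rho)\log(1+y)$.

- Suppose $y>e^4$. Give each row $K$ batches with $n=\lceil\sqrt y\rceil$ and $g=\lfloor(\log y)/(4\rho)\rfloor$. They fit because $Kng\le Ky/\rho=a$. As $(1-\rho)^g\ge y^{-1/2}$, Lemma 5 gives at least $Kg/2\gtrsim f(a)$ mistakes per row.
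- Suppose $y\le e^4$ and $a\ge2$. Take $n=2$ and $g=\min(\lfloor1/\rho\rfloor,\lfloor a/2\rfloor)$, with $J=\min(K,\lfloor a/(2g)\rfloor)$ batches per row. Then $Jg\ge\min(K/(2\rho),a/4)\gtrsim a$ and $(1-\rho)^g\ge1/4$. Lemma 5 gives $\gtrsim a\ge f(a)$ mistakes per row.
- Suppose $a=1$. Delete the edge with probability $1/2$. The Bayes error is $(1-\rho)/2\ge f(1)/4$. ∎

**Lower bound in (b).** The claimed rate equals $(1-\rho)M^*$, where
$$M^*=\min\big\{S,\ td/h,\ t^2/h^2,\ (t/\mu)\sqrt{d/\tau}\big\}\ge128.$$
Let $M$, $d'$ and $g_0$ be the largest powers of two not exceeding $M^*/64$, $(d+1)/2$ and $1/\rho$, respectively. Let $n_0$ be the smallest power of two that is at least $1/(1-\rho)$. Define
$$a=\min(d',M),\quad c=\min(a,M/a),\quad g=\min(c,g_0),\quad n=\min(M/g,n_0).$$
These are all powers of two. Also $ac=\min(M,d'^2)$ and $d/4\le d'\le d$. Since $M/g\ge\max(a,M/a)>1$, we have $2\le n\le2/(1-\rho)$.

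The host is the disjoint union of $M/(ac)$ copies of $K_{a,c}$, each with $a$ rows and $c$ columns. It has $M\le S/2$ edges and degrees at most $d$. It uses at most $2\max(a,M/a)\le\max(2d',8M/d)\le p$ nodes. Its biadjacency matrix $H$ satisfies
$$\|H\|_*=M/\sqrt{ac}=\max(\sqrt M,M/d')\le t/(8h).$$

Split the columns of each copy into groups of size $g$, and define cells as in part (a). Divide the $M/g$ cells arbitrarily into batches of $n$, and delete one random cell from each. The matrix $H'$ of deleted edges has $M/n$ ones. Its rank is at most the number of groups, $M/(ag)$. Hence $\|H'\|_*\le M/\sqrt{agn}$.

We check that $\|H'\|_*\le t/(8\mu)$ in all cases.

- If $g=c$, then $\|H'\|_*\le M/\sqrt{ac}\le t/(8h)$.
- If $n=M/g$, only one cell is deleted, and $\|H'\|_*=\sqrt g\le\sqrt M\le t/(8h)$.
- Otherwise $n=n_0$ and $g=g_0<c$, which forces $a=d'$. Then $agn\ge d/(8\tau)$, so $\|H'\|_*\le M\sqrt{8\tau/d}\le t/(8\mu)$.

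Let $X^*$ be the symmetric matrix with off-diagonal block $hH-\mu H'$ and zeros elsewhere. Its entries lie in $\{0,q,h\}$ and its nuclear norm is at most $t/2$. So the random graph always belongs to $\mathcal C$.

Finally, $(1-\rho)^g\ge(1-\rho)/4$, because $g\le1/\rho$ and $g=1$ when $\rho>1/2$. Lemma 5 shows that the expected error is at least
$$\frac Mn\big(1-e^{-n(1-\rho)/8}\big)\ge\frac{(1-\rho)M}{10}\ge\frac{(1-\rho)M^*}{1280}.\qquad∎$$

## 8 Proof of Theorem 4

**Setting.** For $ij\in E$, let $W_{ij}=\Omega_{ij}/\rho-1$. These variables are independent and centered, with variance $\sigma^2$. Put $W(X)=\sum_{ij\in E}W_{ij}X_{ij}$. We use three published results.

- *Grothendieck's inequality.* For a real matrix $(c_{ij})$ and vectors of norm at most one, $\sum c_{ij}\langle u_i,v_j\rangle\le2\max_{x_i,y_j=\pm1}\sum c_{ij}x_iy_j$.
- *Symmetrization and contraction* (Ledoux and Talagrand, 1991). For independent bounded processes $Y_j$ on a finite set, and independent uniform signs $\epsilon_j$,
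$$\mathbb E\max_x\sum_j|Y_j(x)|\le\max_x\sum_j\mathbb E|Y_j(x)|+2\,\mathbb E\max_x\sum_j\epsilon_jY_j(x).$$
- *Talagrand's inequality*, in a form that follows from Klein and Rio (2005, Theorem 1.1). Let $Z=\sup_f\sum_ef_e(\xi_e)$ over a countable class, where the $\xi_e$ are independent and the summands are centered and bounded in absolute value by $b_0$. If each sum has variance at most $V$, then $Z\le2\mathbb EZ+\sqrt{2Vx}+4b_0x$ with probability at least $1-e^{-x}$.

The operator norm of $(W_{ij})$ can be much larger than $\sigma\sqrt{d_{\max}}$ in a large network. The next lemma avoids it by using the bound on the entries of $X$.

**Lemma 6.** $\displaystyle\mathbb E\sup_{X\in\mathcal S}\big\{W(X)-63\sigma\|D^{1/2}X\|_*\big\}\le84\sigma\sum_i\sqrt{d_i}.$

*Proof.* Orient each edge once, as $(i,j)$ with $d_i\ge d_j$. For each $l\ge0$ with $2^l\le d_{\max}$, put
$$I_l=\{i:d_i\ge2^l\},\qquad J_l=I_l\setminus I_{l+1},\qquad m_l=|I_l|,\qquad\zeta=2^{l/2}.$$
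Let $E^l$ be the set of oriented edges $(i,j)$ with $j\in J_l$. Then $E^l\subseteq I_l\times J_l$ and $|E^l|\le2\zeta^2m_l$. Let $d_{il}$ count the edges of $E^l$ with first node $i$.

For nonnegative radii $(a_i)_{i\in I_l}$ and $(b_j)_{j\in J_l}$, define
$$Q_l(a,b)=\sum_{i\in I_l}(2^{l+1}+d_{il})a_i^2+\sum_{j\in J_l}2b_j^2.$$
Let $Z_l(a,b)$ be the supremum of $\sum_{E^l}W_{ij}\langle u_i,v_j\rangle$ subject to $|u_i|\le a_i$, $|v_j|\le b_j$, and $\langle u_i,v_j\rangle\in[0,1]$ on $E^l$. By continuity, it may be taken over a countable set. We claim that

$$
\mathbb E\sup_{a,b}\{Z_l(a,b)-9\sigma Q_l(a,b)\}\le24\sigma\zeta m_l.\tag{9}
$$

If $\tau\zeta^2\le1$, the left side is at most $\mathbb E\sum_{E^l}(W_{ij})_+=(1-\rho)|E^l|\le2\sigma\zeta m_l$. So assume $\tau\zeta^2>1$. Then $|W_{ij}|\le1/\rho\le\sigma\zeta$.

First fix $a,b$. Apply Grothendieck's inequality, and then symmetrization and contraction to the independent processes $Y_j(x)=b_j\sum_iW_{ij}a_ix_i$, $x\in\{\pm1\}^{I_l}$. With all inner sums restricted to $(i,j)\in E^l$, this gives
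$$\tfrac12\mathbb EZ_l(a,b)\le\sigma\sum_jb_j\Big(\sum_ia_i^2\Big)^{1/2}+2\sigma\sum_ia_i\Big(\sum_jb_j^2\Big)^{1/2}.$$
By the AM–GM inequality, the first term is at most $\frac\sigma2\big(\sum_jb_j^2+\sum_id_{il}a_i^2\big)$. Since $d_j<2^{l+1}$ on $J_l$, the second is at most $\sigma\big(\sum_i2^{l+1}a_i^2+\sum_jb_j^2\big)$. Thus $\mathbb EZ_l\le2\sigma Q_l$.

Talagrand's inequality with $V=2\sigma^2\zeta^2m_l$ and $b_0=\sigma\zeta$ now gives, with probability at least $1-e^{-x}$,
$$Z_l(a,b)\le4\sigma Q_l(a,b)+\sigma\zeta(m_l+5x).\tag{10}$$

Next consider the grid of radii for which each of the at most $2m_l$ summands of $Q_l$ is a positive integer multiple of $\zeta$. The sum of $e^{-Q_l/\zeta}$ over this grid is at most one, because $\sum_{n\ge1}e^{-n}<1$. Every $(a,b)$ is dominated by a grid point at which $Q_l$ is larger by at most $2\zeta m_l$.

Apply (10) at each grid point with $x=Q_l/\zeta+y$. Since $Z_l$ increases with the radii, with probability at least $1-e^{-y}$ we have
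$$Z_l(a,b)\le9\sigma Q_l(a,b)+\sigma\zeta(19m_l+5y)\quad\text{for all }a,b.$$
Integrating over $y\ge0$ proves (9).

Finally, factor $X\in\mathcal S$ as in Lemma 4, and take $a_i=|u_i|$ and $b_j=|v_j|$. Then $W(X)\le\sum_lZ_l(a,b)$ and
$$\sum_lQ_l(a,b)\le5\sum_id_i|u_i|^2+2\sum_j|v_j|^2\le7\nu.$$
Let $\nu\downarrow\|D^{1/2}X\|_*$ and sum (9) over $l$, using $\sum_l2^{l/2}m_l\le3.5\sum_i\sqrt{d_i}$. ∎

**Proof of Theorem 4.** We first pass to the learned degrees. Call node $i$ *bad* if $\hat d_i<d_i/4$, and let $\Pi$ be the coordinate projection onto the other nodes. For $X\in\mathcal S$ we have $\Pi X\Pi\in\mathcal S$ and $\|D^{1/2}\Pi X\Pi\|_*\le2\|\hat D^{1/2}X\|_*$. Also
$$W(X)-W(\Pi X\Pi)\le\sum_{i\text{ bad}}\hat d_i\le\sum_i|\hat d_i-d_i|.$$
The last sum has mean at most $\sigma\sum_i\sqrt{d_i}$. Lemma 6 therefore shows that
$$\Delta=\sup_{X\in\mathcal S}\big\{W(X)-126\sigma\|\hat D^{1/2}X\|_*\big\}$$
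has mean at most $85\sigma\sum_i\sqrt{d_i}$.

The loss in (4) equals $L(X)-W(X)$ plus a term independent of $X$. For any fixed $X\in\mathcal S$, optimality of $\hat X$ gives
$$L(\hat X)\le L(X)-W(X)+126\sigma\|\hat D^{1/2}X\|_*+\Delta.$$
Here $\mathbb EW(X)=0$. The function $\|\hat D^{1/2}X\|_*=\operatorname{tr}\big[(X\hat DX)^{1/2}\big]$ is concave in $\hat D$, and $\mathbb E\hat D=D$, so its mean is at most $\|D^{1/2}X\|_*$.

Next observe that
$$\ell(x,0)=\tfrac12(x-q)_++\tfrac12(x-h)_+,\qquad\ell(x,1)=\tfrac12(q-x)_++\tfrac12(h-x)_+.$$
Both are nonnegative, and each is at least $\mu/4$ when $x$ lies on the wrong side of $\bar q$. Hence $R(\tilde E)\le4L(\hat X)/\mu$, which proves the first claim.

If $X^*$ has gap $\mu$, then $L(X^*)=0$. In the factorization of Lemma 4, $|v_i||u_j|\ge h$ on every edge, so (7) gives $h\sum_i\sqrt{d_i}\le\|D^{1/2}X^*\|_*$. The second claim follows because $h\le1$. ∎
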